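# Blind Super-Resolution at the Photon Limit from Coded Diffraction Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal $x_0\in\mathbb C^n$ from coded diffraction patterns recorded through an unknown, diffraction-limited lens with super-resolution factor $SRF$. The data are photon counts. We show that $O(SRF+\log n)$ random masks and $N\ge Cn$ detected photons allow recovery in polynomial time with mean squared error $(1+\delta)(n-1)/N$. No optical system, even a calibrated one of unlimited resolution, can do better than $(n-1)/(N+n)$. If the lens changes after every $G$ masks, our bound is multiplied by $G/(G-1)$, and at high photon counts no choice of masks avoids this factor. Without noise, alternating minimization started from the one bit solution recovers every signal and the modulus of the transfer function exactly, which answers a question of Mroueh. The order $SRF+\log n$ is optimal for stable recovery. The results extend to phase-only masks for signals with no dominant entry.

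## 1 Introduction

### 1.1 The Diffraction Limit and the Photon Limit

In coded diffraction imaging, a signal $x_0$ is multiplied by known masks and the power spectrum of each product is recorded. A real instrument departs from this model in three ways. Its lens transmits only $M$ of the $n$ frequencies. Its point spread function (PSF) is imperfectly known and may drift. Finally, its detector counts photons.

Mroueh [Mr] observed that the PSF cancels when two patterns taken through the same lens are compared frequency by frequency. He proved that the resulting bits determine a fixed signal to squared error $\epsilon$ from $O(SRF^2\log^3n/\epsilon^2)$ pairs of masks, where $SRF=n/M$. He simulated Poisson noise without analyzing it, and asked whether alternating minimization can provably recover both the signal and the PSF. We answer two questions.

1. *Photons: how much light is needed to image through an unknown, diffraction-limited lens, compared with the best possible instrument?*
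2. *Masks: how many masks are needed, and can the signal and the lens be recovered exactly?*

**Notations.** We write $\langle a,b\rangle=a^*b$ and $\operatorname{dist}(x,y)=\min_\phi\|x-e^{\mathrm i\phi}y\|$. The Euclidean norm is $\|\cdot\|$ on $\mathbb C^n$ and $|\cdot|$ on $\mathbb C^G$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. $W_2$ is the quadratic Wasserstein distance and $d_{BL}$ the bounded Lipschitz distance. Throughout, $n\ge2$. Constants $c,C$ may change from line to line and never depend on $n$, $M$, $N$ or the signal.

### 1.2 Previous Work

**Coded diffraction patterns.** With a known, full-band instrument, PhaseLift recovers a fixed signal from $O(\log^4n)$ masks [CLS]. This was improved to $O(\log^2n)$ [GKK] and then to $O(\log n)$ [HL]. Stability to bounded noise with $O(\log n)$ masks, up to a factor $\log^2 n$ in the error, is proved in [CJWX]. For independent Gaussian measurements, alternating minimization is analyzed in [NJS, Wa] and optimal one bit rates are obtained in [CY].

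**Poisson noise.** Following [CC], Huang, Li and Needell [HLN] obtained relative squared error $Cn/N$, which is optimal up to the constant, for known independent subgaussian measurement vectors. Rates of the same order are known in pure state tomography with few calibrated measurement settings [CK]. The lower bound $(n-1)/(N+n)$ comes from quantum estimation theory [Ha, BM].

**Blind deconvolution and super-resolution.** When phases are observed, blind deconvolution with random masks is treated in [BR, LS]. In particular, [BR] uses $SRF$ times a polylogarithmic number of masks. Without phases, [AAH, PMS] assume that the signal and the PSF lie in known random subspaces, and [JSFEH] assumes a sparse signal and a known filter.

### 1.3 This Paper: Photons as One Bit Measurements

Let $\Omega\subset\mathbb Z_n$ consist of $M$ consecutive frequencies, and put $\kappa=SRF=n/M$. We record $r$ *frames*. Frame $i$ uses $G\ge2$ masks $w_i^1,\dots,w_i^G$ and has its own unknown PSF $h_i$. Unless stated otherwise, the mask entries are independent $\mathcal{CN}(0,1)$ variables.

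A *pixel* is a pair $p=(i,k)$ with $k\in\Omega$, so there are $m=rM$ pixels. Define $A_p:\mathbb C^n\to\mathbb C^G$ and the intensities by
$$(A_px)_s=\sum_{j\in\mathbb Z_n}e^{-2\pi\mathrm ijk/n}\,w_i^s[j]\,x[j],\qquad I_p^s=g_p\,|(A_px_0)_s|^2 .$$
The unknown *gain* $g_p\geq 0$ is $|\hat h_i(k)|^2$ times the exposure. Since the gains absorb scale, we take $\|x_0\|=1$. The case $G=2$ is the varying PSF model of [Mr].

In the photon-limited model we observe independent counts $b_p^s\sim\operatorname{Poisson}(I_p^s)$. Put
$$B_p=\sum_sb_p^s,\qquad K=\sum_pB_p,\qquad N=G\sum_pg_p,\qquad \rho=\frac{m\max_pg_p}{\sum_pg_p},\qquad\gamma=\frac G{G-1}.$$
Thus $N$ is the mean number of detected photons. The ratio $\rho$ compares the peak gain with the average gain. It equals $1$ for an ideal low-pass lens, and it imposes no lower bound on individual gains.

Given that a photon lands in pixel $p$, it came from mask $s$ with probability $|(A_px_0)_s|^2/|A_px_0|^2$, whatever the lens. For $G=2$, each photon is therefore a randomized one bit comparison of two patterns. Removing Poisson nuisance parameters by conditioning is classical [HHG]. The difficulty here is to use these bits efficiently when the measurements are strongly dependent and there are only $O(1)$ photons per unknown.

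## 2 Main Results

**Theorem 1 (Blind Super-Resolution at the Photon Limit).** *For $G\ge2$ and $0<\delta<1$ there is $C=C(\delta,G)$ with the following property. Fix any gains, and suppose that*
$$r\ge C\rho\,(SRF+\log n),\qquad N\ge Cn .$$
*With probability at least $1-n^{-2}$ over the masks, for every unit $x_0\in\mathbb C^n$, the expected photon count is within a factor $1\pm\delta$ of $N$, and the output $\hat x$ of Algorithm 1 satisfies*
$$\mathbb E\operatorname{dist}^2(\hat x,x_0)\le(1+\delta)\,\frac G{G-1}\cdot\frac{n-1}N .$$
*The expectation is over the counts. The algorithm runs in polynomial time and does not use the gains.*

If the lens does not change, we may group the masks into frames of any size. Taking $G$ of order $1/\delta$ and discarding fewer than $G$ masks gives the following.

**Corollary 1 (Fixed Unknown Lens).** *If all masks share one unknown PSF, then $C(\delta)\rho\,(SRF+\log n)$ masks and $N\ge C(\delta)n$ photons give, in the same sense,*
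$$\mathbb E\operatorname{dist}^2(\hat x,x_0)\le(1+\delta)\frac{n-1}N .$$

Without photon noise, the gains may have any dynamic range and may depend on the masks.

**Theorem 2 (Exact Recovery of the Signal and the Lens).** *Let $G=2$ and $r\ge C(SRF+\log n)$. With probability at least $1-n^{-2}$, for all unit $x_0$ and all positive gains, Algorithm 2 applied to the intensities satisfies*
$$\operatorname{dist}(z_t,x_0)\le(4/5)^t .$$
*Its gain estimates converge to $g_p$ at every pixel with nonzero intensity. If each amplitude vector $\sqrt{I_p}\in\mathbb R_+^2$ is observed with error at most $\tau|\sqrt{I_p}|$, then $\operatorname{dist}(z_t,x_0)\le(4/5)^t+C\tau$.*

The next theorem shows that these results are sharp. Part (a) is the known bound of [Ha, BM], adapted to Poisson counts. Estimators are unit vectors.

**Theorem 3 (Lower Bounds).**

*(a) Suppose independent Poisson counts have means $|\langle a_j,x\rangle|^2$, where the $a_j$ are arbitrary known vectors and $\sum_j|\langle a_j,x\rangle|^2\le N$ for all unit $x$. Then every estimator satisfies*
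$$\sup_x\mathbb E\operatorname{dist}^2(\hat x,x)\ge\frac{n-1}{N+n}.$$

*(b) Fix any nonzero masks, positive gains $g$, and a neighborhood $U$ of $g$. Let $\bar N=\frac1n\sum_pg_p\|A_p\|_F^2$ be the photon count averaged over unit signals. If $\hat x_t$ is based on counts with gains $tg'$, where $t\in\mathbb N$ and $g'\in U$ is unknown, then*
$$\liminf_{t\to\infty}\ \sup_{x,\ g'\in U}\ t\bar N\ \mathbb E\operatorname{dist}^2(\hat x_t,x)\ge\frac G{G-1}\cdot\frac{(n-1)^2}n .$$

*(c) Fix any nonzero masks. If the intensities determine every unit signal up to phase under unknown positive gains, then $(G-1)r\ge SRF$. If $0<\tau<1$ and $Gr\log(6/\tau)<\log n$, then two orthogonal unit signals, with suitable positive gains, give intensities with $|\sqrt{I_p}-\sqrt{I'_p}|\le\tau|\sqrt{I_p}|$ for all $p$.*

**Theorem 4 (Phase-Only Masks).** *Suppose the mask entries are independent and uniform on the unit circle. Then Theorems 1 and 2 and Corollary 1 hold for all unit signals with $\|x_0\|_\infty\le c$, where $c>0$ depends only on $\delta$ and $G$.*

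Some restriction is needed here, because phase-only masks cannot distinguish the coordinate vectors.

### 2.1 Discussion and Perspectives

**Discussion.** By Corollary 1 and Theorem 3(a), a fixed unknown lens behind random masks extracts as much from each detected photon as the best calibrated instrument. Neither blindness nor the diffraction limit changes the leading constant. An ideal low-pass lens collects a fraction $1/SRF$ of the light, so the illumination needed grows linearly in $SRF$. To our knowledge, the sharp constant is new even for a known, full-band coded diffraction system.

For a lens that changes after each pair of masks, blindness costs a factor $2$. On the event used to prove Theorem 1, we have $\bar N=(1\pm\delta)N$, and the bound holds uniformly in a neighborhood of the gains. It therefore matches Theorem 3(b) up to a factor $1+O(\delta+1/n)$.

The number of masks is the sum of $SRF$ and $\log n$. When $SRF\ge\log n$ and $\rho$ is bounded, only $O(n)$ intensities are measured.

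**Perspectives.** Our constants come from compactness and are not explicit. We prove that the factor $G/(G-1)$ is necessary only at high photon counts, and we do not claim that the dependence on $\rho$ is optimal. The phase of $\hat h_i$ does not enter the data, so the gains are all that can be learned about the lens.

### 2.2 Roadmap

Section 3 introduces a score that does not involve the lens and states the concentration result for the masks. Section 4 passes from intensities to photons. Section 5 gives the algorithms, and Section 6 the proofs.

## 3 Comparing Coded Diffraction Patterns

### 3.1 A Score That Does Not Involve the Lens

Let $\chi:\mathbb C^G\to[0,1]$ be smooth, depend only on the moduli of the coordinates, and have compact support in $\{v:v_s\ne0\text{ for all }s\}$. With $\mathbf e_s$ the standard basis of $\mathbb C^G$, put
$$\psi_s(v)=\chi(v)\Big(\frac{v_s}{|v_s|^2}\mathbf e_s-\frac v{|v|^2}\Big).$$
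This is a truncation of the gradient of $\frac12\log(|v_s|^2/|v|^2)$. It is smooth and compactly supported.

For $u$ with nonzero coordinates, define
$$L_ue=\sum_s\frac{\operatorname{Re}(\bar u_se_s)}{|u_s|^2}u_s\mathbf e_s-\frac{\operatorname{Re}\langle u,e\rangle}{|u|^2}u .$$
The map $L_u$ is a real orthogonal projection of rank $G-1$, and it vanishes on $\mathbb Cu$. Direct calculation gives
$$\langle u,\psi_s(u)\rangle=0,\qquad\sum_s|u_s|^2\psi_s(u)=0,\qquad\sum_s|u_s|^2|\psi_s(u)|^2=(G-1)\chi(u)^2. \tag{1}$$
Differentiating the second identity gives
$$\sum_s|u_s|^2D\psi_s(u)e=-2\chi(u)L_ue. \tag{2}$$

### 3.2 Correctness in Expectation and Concentration

Let $\Xi$ be a $G\times n$ matrix with independent entries distributed as the mask entries. Each $A_p$ has the law of $\Xi$, although matrices from the same frame are dependent. Let $P$ be the orthogonal projection onto $x_0^\perp$.

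**Proposition 1 (Correctness in Expectation).** *Let $u=\Xi x_0$ and $h,y\in\mathbb C^n$. Then:*

1. $\mathbb E\,\chi(u)\operatorname{Re}\langle\Xi y,L_u\Xi h\rangle=\frac{G-1}2\,\mathbb E\chi(u)\,\operatorname{Re}\langle y,Ph\rangle$*, and the same holds with $\chi\equiv1$.*
2. $\frac1G\mathbb E|u|^2|\Xi y|^2=G\|y\|^2+|\langle x_0,y\rangle|^2$.
3. $\mathbb E\sum_s|u_s|^2|\langle\Xi y,\psi_s(u)\rangle|^2\le(G-1)\|Py\|^2$.
4. *For $G=2$,* $\ \mathbb E\operatorname{sign}(|u_1|-|u_2|)\big(|(\Xi y)_1|^2-|(\Xi y)_2|^2\big)=|\langle x_0,y\rangle|^2$.

The last identity is the one used in [Mr].

**Definition 1 (Typical Masks).** Let $\mu$ be a probability vector on the pixels. For $X\in\mathbb C^{n\times q}$, let $\nu_X=\sum_p\mu_p\delta_{A_pX}$, and let $\mathcal G_X$ be the law of $\Xi X$. The masks are *$\epsilon$-typical for $\mu$* if $W_2(\nu_X,\mathcal G_X)\le\epsilon$ whenever $q\le3+1/\epsilon$ and $\|X\|_F\le3$.

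**Proposition 2 (Concentration).** *Fix $\mu$ with $\max_p\mu_p\le\rho/m$. If $r\ge C(\epsilon,G)\rho(\kappa+\log n)$, then the masks are $\epsilon$-typical for $\mu$ with probability at least $1-n^{-2}$.*

Cherapanamjeri and Nelson [CN] proved a uniform law of large numbers for $O(\log^5n)$ full randomized Hadamard transforms, at fixed accuracy. We borrow their idea of revealing the masks in order of decreasing signal magnitude. Two further steps give the additive bound. A large sieve inequality, as in [DoL], lets us treat $\kappa$ adjacent entries as one. We also correct the masks level by level, in the spirit of the sequential coupling of [Ta], so that the errors of different levels add in squares.

## 4 From Intensities to Photons

Fix $x_0$, and put $u_p=A_px_0$ and $\mu_p=g_p/\sum_{p'}g_{p'}$. Given $K$, the photons are independent, and each has label $(p,s)$ with probability proportional to $\mu_p|u_{p,s}|^2$. For $Y\in\mathbb C^{n\times q}$, define the empirical and ideal photon laws by
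$$\hat\nu_Y=\frac1K\sum_{p,s}b_p^s\,\delta_{(s,u_p,A_pY)},\qquad\int f\,d\mathcal P_Y=\frac1G\sum_s\mathbb E\,|(\Xi x_0)_s|^2f(s,\Xi x_0,\Xi Y).$$

**Definition 2 (Typical Counts).** The counts are *$\epsilon$-typical* if $|K-N|\le\epsilon N$ and $d_{BL}(\hat\nu_Y,\mathcal P_Y)\le\epsilon$ whenever $q\le2+1/\epsilon$ and $\|Y\|_F\le2$.

**Proposition 3.** *For each $\epsilon\in(0,1)$ there are $\epsilon',c,C>0$ with the following property. If the masks are $\epsilon'$-typical and $N\ge Cn$, then for each unit $x_0$ the counts are $\epsilon$-typical with probability at least $1-Ce^{-cN}$.*

Typicality controls only bounded statistics, and $\sum_pB_pA_p^*A_p$ may still have outlying eigenvalues. We remove them by a semidefinite feasibility problem in weights $\beta$ and a Hermitian matrix $Z$:
$$\begin{gathered}0\le\beta_p\le B_p,\qquad\sum_p\beta_p\ge(1-\eta)K,\qquad Z\succeq0,\qquad\operatorname{tr}Z=1,\\ Q_\beta:=\frac1K\sum_p\beta_pA_p^*A_p\preceq(G+\eta)I+Z .\end{gathered}\tag{$P_\eta$}$$

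**Proposition 4.** *For each $\eta\in(0,1)$ there is $\epsilon>0$ such that $(P_\eta)$ is feasible whenever the counts are $\epsilon$-typical.*

The proof uses a minimax and Gaussian rounding argument from robust mean estimation [DeL, DKP]. The program sees only the totals $B_p$. It does not see which mask produced each photon, so it introduces no bias into the weighted score
$$\Psi(z)=\frac1K\sum_{p:B_p>0}\frac{\beta_p}{B_p}\sum_sb_p^s\,A_p^*\psi_s(A_pz).$$
For a unit vector $z$, put
$$z^+=\frac{z+\gamma\Psi(z)}{\|z+\gamma\Psi(z)\|}.$$

**Proposition 5 (Contraction).** *Fix $\zeta\in(0,1/4)$, and fix $\chi$ with mean at least $1-\zeta$ under $\mathcal{CN}(0,I_G)$. There are $d_0,\eta_0\in(0,1)$ with the following property. Suppose the counts are $\eta_0$-typical, $\beta$ is feasible for $(P_{\eta_0})$, and $z_0$ is a unit top eigenvector of $Q_\beta$. Then $\operatorname{dist}(z_0,x_0)\le d_0$ and $\gamma\|\Psi(x_0)\|\le d_0/2$. Moreover, every unit $z$ with $\operatorname{dist}(z,x_0)\le d_0$ satisfies*
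$$\operatorname{dist}(z^+,x_0)\le2\zeta\operatorname{dist}(z,x_0)+\gamma\|\Psi(x_0)\| .$$

## 5 Algorithms and Computations

### 5.1 Recovery from Photon Counts

Take $\zeta$ to be a small multiple of $\delta$, and take $\chi$ and $\eta_0$ as in Proposition 5.

**Algorithm 1.**

1. Using only the masks and the totals $B_p$, minimize $\eta\geq0$ subject to $(P_\eta)$, to additive accuracy $\eta_0/2$.
2. Let $z_0$ be a unit top eigenvector of $Q_\beta$.
3. Iterate $z_{t+1}=z_t^+$ for $\lceil\log_2K\rceil$ steps, and return the last iterate.

If $K=0$, return any unit vector. Step 1 is a bounded semidefinite program solved to fixed accuracy. Each iteration of Step 3 costs $O(Grn\log n)$ operations by the FFT.

### 5.2 Alternating Minimization Initialized with the One Bit Solution

Let $G=2$. Put $c_p=\sqrt{I_p}/|\sqrt{I_p}|$, or $c_p=(1,1)/\sqrt2$ if $I_p=0$. The data say that $A_px_0$ lies in the cone $\{v:(|v_1|,|v_2|)\in\mathbb R_+c_p\}$. A nearest point of this cone to $v$ is
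$$\Pi_p(v)=\big(c_{p,1}|v_1|+c_{p,2}|v_2|\big)\big(c_{p,s}\operatorname{ph}(v_s)\big)_{s=1,2},$$
where $\operatorname{ph}(a)=a/|a|$ and $\operatorname{ph}(0)=1$. This projection fits the missing phases and the gain together.

**Algorithm 2.**

1. Let $z_0$ be a unit top eigenvector of the one bit matrix of [Mr],
$$\hat C=\frac1m\sum_p\operatorname{sign}(I_p^1-I_p^2)\,A_p^*\operatorname{Diag}(1,-1)A_p .$$
2. Let $z_{t+1}$ be the normalized minimizer over $z$ of $\sum_p|A_pz-\Pi_p(A_pz_t)|^2$.
3. Estimate $g_p$ by $(I_p^1+I_p^2)/|A_pz_t|^2$.

For typical masks, the least squares problem has condition number close to one.

## 6 Proofs

### 6.1 Preliminaries

**Lemma 1.** *Let $\mathcal K$ be a family of probability laws on a fixed Euclidean space, with uniformly bounded fourth moments.*

*(a) For each $\epsilon>0$ there are $\theta>0$ and finitely many smooth compactly supported functions $f$ with the following property. If $\lambda\in\mathcal K$ and a probability law $\nu$ satisfy $|\int f\,d(\nu-\lambda)|\le\theta$ for these $f$, then $d_{BL}(\nu,\lambda)\le\epsilon$. If also $\int|\xi|^2d(\nu-\lambda)\le\theta$, then $W_2(\nu,\lambda)\le\epsilon$.*

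*(b) Suppose $W_2(\nu_k,\lambda)\to0$, and let $F_k$ be measurable with $|F_k(\xi)|\le C(1+|\xi|^2)$. Suppose that for $\lambda$-almost every $\xi$, we have $F_k(\xi_k)\to F(\xi)$ whenever $\xi_k\to\xi$. Then $\int F_k\,d\nu_k\to\int F\,d\lambda$.*

*Proof.* Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments [Vi, Theorem 6.9]. In particular, $\mathcal K$ is relatively compact.

If (a) fails, choose counterexamples $(\nu_k,\lambda_k)$ for $\theta=1/k$ and the first $k$ members of a countable convergence-determining family of test functions. Along a subsequence, $\lambda_k\to\lambda$ in $W_2$, and hence $\nu_k\to\lambda$ weakly. The additional hypothesis and lower semicontinuity give convergence of second moments. This is a contradiction in either case.

Part (b) follows from the extended continuous mapping theorem and uniform integrability. ∎

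We will prove uniform estimates by considering arbitrary sequences of instances in which the typicality parameters tend to zero. The dimensions and all vectors may vary along the sequence. The ideal laws depend only on Gram matrices, so they converge along subsequences and Lemma 1(b) applies. Since the vectors are arbitrary, the resulting $o(1)$ terms are uniform in them.

*Proof of Proposition 1.* Write $\Xi y=\langle x_0,y\rangle u+\Xi Py$, and similarly for $h$. The matrix $\Xi P$ is independent of $u$. For a unit vector $a\in\mathbb C^G$,
$$\mathbb E\operatorname{Re}\langle a,\Xi Py\rangle\operatorname{Re}\langle a,\Xi Ph\rangle=\tfrac12\operatorname{Re}\langle y,Ph\rangle .$$
Condition on $u$ and sum over a real orthonormal basis of the range of $L_u$ to get part 1. Part 2 follows from $\mathbb E|u|^4=G(G+1)$, and part 3 from (1). Part 4 follows from $\mathbb E\big||u_1|^2-|u_2|^2\big|=1$. ∎

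### 6.2 Proof of Proposition 2

By scaling and padding with zero columns, it suffices to treat $\|X\|_F\le1$ and one fixed $q$. Constants may depend on $q$ and $G$.

**Step 1: cells.** Partition $\mathbb Z_n$ into intervals, called *cells*, of length $\lceil\kappa\rceil$, with at most one shorter cell. We claim that every $v\in\mathbb C^n$ satisfies
$$\sum_{k\in\Omega}\Big|\sum_je^{-2\pi\mathrm ijk/n}v_j\Big|^2\le C_0M\sum_{\text{cells }\Delta}\|v_\Delta\|_1^2. \tag{3}$$
After modulating $v$, assume $\Omega=\{0,\dots,M-1\}$. The weights $(1-|k|/2M)_+$, for $k\in\mathbb Z$, are at least $1/2$ on $\Omega$. The left side of (3) is therefore at most
$$2\sum_{j,j'}|v_j||v_{j'}|\,\mathcal F\big((j-j')/n\big),\qquad\mathcal F(t)=\frac{\sin^2(2\pi Mt)}{2M\sin^2(\pi t)} .$$
If two cells are at cyclic distance $a$ in the ordering of cells, their points are at cyclic distance at least $(a-2)\kappa$. On such a pair, $\mathcal F\le CM/(1+a)^2$. These bounds are summable in $a$, so (3) follows from the inequality $2st\le s^2+t^2$.

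For any array $V$ of masks, let $A_p^V$ be the corresponding matrices, and put $\|A^VX\|_\mu^2=\sum_p\mu_p\|A_p^VX\|_F^2$. Let $V_\Delta$ collect the entries of all masks in the cell $\Delta$. By (3) and Cauchy–Schwarz,
$$\|A^VX\|_\mu^2\le\frac{C_0\rho}r\sum_\Delta\|X_\Delta\|_F^2\,\|V_\Delta\|_F^2. \tag{4}$$

**Step 2: encoding the signal.** Fix $\theta\in(0,1/2)$ and put $D=\kappa\log(2/\theta)+\log n$. Order the cells by decreasing $\|X_\Delta\|_F$. For $\ell=0,\dots,\ell_*$, let the level $S_\ell$ be the union of the cells with ranks in $[2^\ell,2^{\ell+1})$.

Let $\alpha_\ell$ be the smallest positive multiple of $1/n$ that bounds all cell norms in $S_\ell$. For $\ell\ge1$, each squared cell norm in $S_\ell$ is at most $2^{1-\ell}\|X_{S_{\ell-1}}\|_F^2$. Hence
$$\sum_\ell2^\ell\alpha_\ell^2\le8,\qquad\sum_\ell\alpha_\ell\le4. \tag{5}$$

On $S_\ell$, round the real and imaginary parts of $X$ toward zero to multiples of $\theta\alpha_\ell/(6\sqrt{q\kappa})$. The result $\tilde X$ satisfies $\|X-\tilde X\|_F\le\theta$. Given $\alpha_\ell$, a volume estimate shows that each rounded cell has at most $(C/\theta)^{4q\kappa}$ possible values. From a fixed set of at most $(C/\theta)^C$ Hermitian matrices, choose $\Gamma$ with
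$$0\preceq\Gamma-\tilde X^*\tilde X\preceq\theta^2I .$$

The *prefix at level $\ell$* consists of $\Gamma$ and the triples $(S_{\ell'},\alpha_{\ell'},\tilde X_{S_{\ell'}})$ for $\ell'\le\ell$. As $X$ varies, there are at most $\exp(C2^\ell D)$ such prefixes.

**Step 3: potentials.** Let $\tilde X_{\le\ell}$ be the restriction of $\tilde X$ to $S_0\cup\dots\cup S_\ell$, with $\tilde X_{\le-1}=0$. Put $\Gamma_\ell=\Gamma-\tilde X_{\le\ell}^*\tilde X_{\le\ell}$. Let $f$ be 1-Lipschitz, and let $\Theta$ be a standard complex Gaussian $G\times q$ matrix. Consider either of the two families
$$U_\ell(V)=\sum_p\mu_p\,\mathbb Ef\big(A_p^V\tilde X_{\le\ell}+\Theta\Gamma_\ell^{1/2}\big),\qquad U_\ell(V)=\big(\|A^V\tilde X_{\le\ell}\|_\mu^2+G\operatorname{tr}\Gamma_\ell\big)^{1/2}.$$
Both have the following properties.

* $U_\ell$ depends only on the prefix at level $\ell$ and on $V_{S_0},\dots,V_{S_\ell}$.
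* The Gaussian average of $U_\ell$ over $V_{S_\ell}$ is at most $U_{\ell-1}$. For the first family there is equality, because the entries of the Fourier matrix have modulus one. For the second, use Jensen's inequality.
* $|U_\ell(V)-U_\ell(V')|\le\|A^{V-V'}\tilde X_{\le\ell}\|_\mu$. By (4), $U_\ell$ is therefore $\sigma_\ell$-Lipschitz in $V_{S_\ell}$, where $\sigma_\ell=\alpha_\ell\sqrt{C_0\rho/r}$.

**Step 4: correcting the masks.** Let $W$ be the actual masks. For each prefix we construct corrected masks $W'$ recursively. Given $W'$ on the earlier levels, let
$$O_\ell=\{V_{S_\ell}:\ U_\ell(W'_{<\ell},V_{S_\ell})<U_{\ell-1}(W'_{<\ell})+2\sigma_\ell\}.$$
This set is open. By the Gaussian Poincaré inequality and Chebyshev's inequality, it has Gaussian measure at least $1/2$.

Let $R_\ell$ be the Euclidean distance from $W_{S_\ell}$ to $O_\ell$. Take $W'_{S_\ell}$ to be the first rational point of $O_\ell$, in a fixed enumeration, within distance $R_\ell+1$ of $W_{S_\ell}$.

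For a fixed prefix, $O_\ell$ depends only on the masks on earlier levels, so it is independent of $W_{S_\ell}$. Gaussian concentration gives $\mathbb P(R_\ell>t)\le e^{-t^2/2}$. Take $t^2$ to be a large multiple of $2^\ell D$, and sum over all prefixes and levels. With probability at least $1-\theta n^{-2}$, every prefix satisfies
$$\|W_{S_\ell}-W'_{S_\ell}\|_F^2\le C2^\ell D .$$
On this event, (4) and (5) give, simultaneously for all $X$,
$$U_{\ell_*}(W)\le U_{-1}+2\sum_\ell\sigma_\ell+\Big(\frac{C\rho}r\sum_\ell\alpha_\ell^22^\ell D\Big)^{1/2}\le U_{-1}+C\sqrt{\rho D/r}. \tag{6}$$

**Step 5: conclusion.** Suppose $r\ge\rho D/\theta^2$. For the second family, (6) gives $\|A\tilde X\|_\mu\le\sqrt G+C\theta$. The number $a=\sup_{\|X\|_F\le1}\|AX\|_\mu$ therefore satisfies $a\le\sqrt G+C\theta+\theta a$. Hence
$$\|AX\|_\mu\le(\sqrt G+C\theta)\|X\|_F\quad\text{for all }X. \tag{7}$$

Now apply (6) to the first family, for $f$ and for $-f$. By (7), replacing $\tilde X$ by $X$ costs at most $C\theta$. So does removing the residual covariance $\Gamma_{\ell_*}$. Thus $\sup_X|\int f\,d(\nu_X-\mathcal G_X)|\le C\theta$.

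Apply this to suitable multiples of the finitely many functions in Lemma 1(a), and use (7) for the second moments. Taking $\theta$ small makes $W_2(\nu_X,\mathcal G_X)\le\epsilon$ for all $X$, with total failure probability at most $n^{-2}$. ∎

### 6.3 Proof of Proposition 3

The variable $K$ is Poisson with mean $N\|Ax_0\|_\mu^2/G$, which is $(1+o(1))N$ as $\epsilon'\to0$. Hence $|K-N|\le\epsilon N$ except with probability $2e^{-cN}$. Condition on such a $K$. By Lemma 1(a), it suffices to control finitely many smooth compactly supported functions $f$, uniformly in $Y$.

With $X=(x_0,Y)$, the mean of $f$ for one photon is
$$\frac{\int\sum_s|u_s|^2f(s,u,V)\,d\nu_X(u,V)}{\int|u|^2\,d\nu_X(u,V)} .$$
By Lemma 1(b), it differs from $\int f\,d\mathcal P_Y$ by $o(1)$ as $\epsilon'\to0$.

For the fluctuations, choose $R$ so that $f=0$ when $|u|>R$. Let $p_1,\dots,p_K$ be the pixels of the photons. We use Maurer's contraction inequality [Ma]: the Rademacher average of $L$-Lipschitz functions of vectors is at most $\sqrt2L$ times the Rademacher average of the vectors themselves, with an independent sign for each real coordinate. Together with symmetrization and Cauchy–Schwarz, it gives
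$$\mathbb E\sup_{\|Y\|_F\le2}\Big|\int f\,d\hat\nu_Y-\mathbb E\int f\,d\hat\nu_Y\Big|\le\frac CK\Big(\mathbb E\sum_{a=1}^K1_{\{|u_{p_a}|\le R\}}\|A_{p_a}\|_F^2\Big)^{1/2}.$$

Typicality, applied to the coordinate vectors, gives $\sum_p\mu_p\|A_p\|_F^2\le2Gn$. Each term of the last sum therefore has mean at most $CR^2n$, and the right side is at most $C\sqrt{n/K}$. This is as small as required when $N\ge Cn$. Since $f$ is bounded, the bounded differences inequality gives failure probability $e^{-cK}$. ∎

### 6.4 Proof of Proposition 4

Take $Z=x_0x_0^*$. The weights with $0\le\beta_p\le B_p$ and $\sum_p\beta_p\ge(1-\eta)K$ form a compact convex set. By the minimax theorem, it suffices to find, for each $\Sigma\succeq0$ of trace one, such weights with
$$\operatorname{tr}(\Sigma Q_\beta)\le G+x_0^*\Sigma x_0+\eta .$$

Put $\tau_p=\operatorname{tr}(A_p\Sigma A_p^*)$, $T=(G+2)/\eta$ and $q=\lceil1/\epsilon\rceil$. Let $Y$ have $q$ independent columns with law $\mathcal{CN}(0,\Sigma/q)$. Then $\|A_pY\|_F^2$ has mean $\tau_p$ and variance at most $\tau_p^2/q$. Since $\min(\tau\xi,T)\ge\min(\tau,T)\min(\xi,1)$ for $\tau,\xi\geq0$,
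$$\mathbb E_Y\min(\|A_pY\|_F^2,T)\ge(1-q^{-1/2})\min(\tau_p,T).$$

Chebyshev's inequality gives $\mathbb P(\|Y\|_F>2)\le1/q$. When $\|Y\|_F\le2$, typicality and Proposition 1(2) give
$$\frac1K\sum_pB_p\min(\|A_pY\|_F^2,T)\le G\|Y\|_F^2+\|Y^*x_0\|^2+3T\epsilon .$$
Averaging over $Y$, we obtain
$$(1-q^{-1/2})\,\frac1K\sum_pB_p\min(\tau_p,T)\le G+x_0^*\Sigma x_0+4T\epsilon .$$
For small $\epsilon$, it follows that
$$\frac1K\sum_pB_p\min(\tau_p,T)\le G+x_0^*\Sigma x_0+\eta\le G+2 .$$
The weights $\beta_p=B_p1_{\{\tau_p\le T\}}$ therefore discard at most $(G+2)K/T=\eta K$ photons, and they satisfy the required inequality. ∎

### 6.5 Proof of Proposition 5

Consider a sequence of instances with $\eta$-typical counts, with $(\beta,Z)$ feasible for $(P_\eta)$, and with $\eta\to0$. Let $Y=(h,y)$ have unit columns. Give each photon in pixel $p$ the weight $\beta_p/B_p$, and let $\nu_Y^\beta$ be the resulting normalized empirical law. It is within $\eta$ of $\hat\nu_Y$ in total variation, so $d_{BL}(\nu_Y^\beta,\mathcal P_Y)\to0$.

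Lower semicontinuity and Proposition 1(2) give $x_0^*Q_\beta x_0\ge G+1-o(1)$. Feasibility then forces $x_0^*Zx_0\to1$. Since $Z\succeq0$ has trace one, $\|Z-x_0x_0^*\|\to0$. Thus
$$Q_\beta\preceq GI+x_0x_0^*+o(1)I .$$
By Proposition 1(2), the second moments of $\nu_Y^\beta$ are at most those of $\mathcal P_Y$, up to $o(1)$. Consequently,
$$W_2(\nu_Y^\beta,\mathcal P_Y)\to0. \tag{8}$$

We apply Lemma 1(b) three times. First, $\|Q_\beta-GI-x_0x_0^*\|\to0$, so $\operatorname{dist}(z_0,x_0)\to0$. Second, the ideal value of $\operatorname{Re}\langle y,\Psi(x_0)\rangle$ is zero by (1), so $\|\Psi(x_0)\|\to0$.

Third, let $d\to0$ along the sequence, and consider
$$F_d(s,u,e,v)=d^{-1}\operatorname{Re}\langle v,\psi_s(u+de)-\psi_s(u)\rangle .$$
These functions are bounded by $C|e||v|$, and they converge locally uniformly to $\operatorname{Re}\langle v,D\psi_s(u)e\rangle$. Put $\bar\chi=\mathbb E\chi(\Xi x_0)$. By (8), (2) and Proposition 1(1),
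$$\gamma\,\frac{\Psi(x_0+dh)-\Psi(x_0)}d=-\bar\chi\,Ph+o(1). \tag{9}$$

The map $\Psi$ commutes with multiplication by a global phase, so we may assume $\langle x_0,z\rangle\ge0$. Write $z=x_0+dh$ with $d=\operatorname{dist}(z,x_0)$ and $\|h\|=1$. Then $\langle x_0,h\rangle=-d/2$. By (9), for all sufficiently small $d$ and $\eta$,
$$\|z+\gamma\Psi(z)-x_0\|\le2\zeta d+\gamma\|\Psi(x_0)\| .$$

By (1), $\Psi(z)\perp z$, so $\|z+\gamma\Psi(z)\|\ge1$. Normalization is thus projection onto the unit ball, and it cannot increase the distance to $x_0$. Fix $d_0$ and $\eta_0$ for which the last inequality holds. Then decrease $\eta_0$ until the assertions about $z_0$ and $\Psi(x_0)$ hold as well. ∎

### 6.6 Proof of Theorem 1

Choose $\zeta,\chi,d_0,\eta_0$ as above. Choose $\epsilon\le\min(\zeta,\eta_0)$ so that Proposition 4 applies with $\eta_0/2$. Then take $\epsilon'$ sufficiently small, and condition on $\epsilon'$-typical masks, using Proposition 2. The assertion about the expected count follows from $\|Ax_0\|_\mu^2=G+o(1)$.

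Let $\mathcal E$ be the event that the counts are $\epsilon$-typical. On $\mathcal E$, Step 1 of the algorithm returns weights feasible for $(P_{\eta_0})$. By Proposition 5, all iterates stay within distance $d_0$ of $x_0$, and
$$\operatorname{dist}(\hat x,x_0)\le\frac1K+\frac{\gamma\|\Psi(x_0)\|}{1-2\zeta}\le\frac1{(1-\zeta)N}\Big(1+\frac{\gamma\|K\Psi(x_0)\|}{1-2\zeta}\Big). \tag{10}$$

We compute the second moment of $K\Psi(x_0)$ without conditioning on $\mathcal E$. Given the totals $B_p$, the weights are fixed. The photons in pixel $p$ then have independent mask labels, with probabilities $|u_{p,s}|^2/|u_p|^2$. By (1), each photon contributes a vector of mean zero. Since $\beta_p\le B_p$ and $\mathbb EB_p=g_p|u_p|^2$,
$$\mathbb E\|K\Psi(x_0)\|^2\le\sum_pg_p\sum_s|u_{p,s}|^2\,\|A_p^*\psi_s(u_p)\|^2 .$$

Each $A_p^*\psi_s(u_p)$ is orthogonal to $x_0$. Let $y_1,\dots,y_{n-1}$ be an orthonormal basis of $x_0^\perp$. The right side equals
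$$\frac NG\sum_{j=1}^{n-1}\ \sum_p\mu_p\sum_s|u_{p,s}|^2\,|\langle A_py_j,\psi_s(u_p)\rangle|^2 .$$
The integrand is continuous and bounded by $C|A_py_j|^2$. By Lemma 1(b) and Proposition 1(3), the term for each $j$ is at most $(1+\zeta)(G-1)$ when $\epsilon'$ is small. Therefore
$$\mathbb E\|K\Psi(x_0)\|^2\le(1+\zeta)\,N(n-1)/\gamma .$$

Insert this in (10). For $N\ge Cn$ with $C$ large,
$$\mathbb E\big[\operatorname{dist}^2(\hat x,x_0)1_{\mathcal E}\big]\le(1+O(\zeta))\,\gamma\,\frac{n-1}N .$$
By Proposition 3, the complement of $\mathcal E$ contributes at most $Ce^{-cN}\le\zeta/N$. Taking $\zeta$ to be a small multiple of $\delta$ proves the theorem. ∎

Only typicality of the masks was used. Multiplying the gains by factors in $[1-c,1+c]$ moves each $\nu_X$ by $O(\sqrt c)$ in $W_2$. This gives the local uniformity in the gains stated in Section 2.1.

### 6.7 Proof of Theorem 2

Take $\mu$ uniform, and consider $\epsilon$-typical masks with $\epsilon\to0$. Positive gains affect neither $\hat C$ nor $c_p$. By Lemma 1(b) and Proposition 1(4), uniformly in $x_0$,
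$$\|\hat C-x_0x_0^*\|\to0,\qquad\|H-2I\|\to0,\quad\text{where }H=\frac1m\sum_pA_p^*A_p .$$
The first limit also holds with amplitude errors $\tau\to0$. Indeed, a sign can change only where $\big||u_{p,1}|-|u_{p,2}|\big|\le2\tau|u_p|$, and by Lemma 1(b) these pixels contribute $o(1)$. Thus $z_0$ is as close to $x_0$ as we wish.

Write $R(u,v)=v-\Pi(v)$, where $\Pi$ is the projection built from the exact moduli of $u$. Since $u$ lies in the cone, $|R(u,v)|\le|v-u|$. If $u$ has nonzero coordinates, then $R$ is smooth near $(u,u)$, with $R(u,u)=0$ and $D_vR(u,u)=L_u$.

Apply Lemma 1(b) to $d^{-1}\operatorname{Re}\langle v,R(u,u+de)\rangle$, and use Proposition 1(1). For unit $h\perp x_0$, as $d,\epsilon\to0$,
$$\frac1m\sum_pA_p^*R\big(u_p,A_p(x_0+dh)\big)=d\big(\tfrac12h+o(1)\big).$$

Choose the phase of $x_0$ so that the current iterate is a positive multiple of $z=x_0+dh$, with unit $h\perp x_0$. Here $d$ is the tangent of the angle between the iterate and $x_0$. The update is positively homogeneous, and it sends $z$ to
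$$z-H^{-1}\frac1m\sum_pA_p^*R(u_p,A_pz)=x_0+\tfrac34dh+\xi .$$
For sufficiently small absolute constants $\epsilon$ and $d_0\le1$, we have $\|\xi\|\le d/50$ whenever $d\le d_0$.

Amplitude errors change $c_p$ by at most $2\tau$, and hence change $\Pi_p(v)$ by at most $4\tau|v|$. They add at most $C\tau$ to $\|\xi\|$. For small $\tau$, the new tangent is therefore at most
$$\frac{3d/4+\|\xi\|}{1-\|\xi\|}\le\frac45d+C\tau .$$
The iterates stay in the region $d\le d_0$, and the distance to $x_0$ is at most the tangent. This proves both bounds. For $\tau$ above a fixed constant, the noisy bound is trivial.

Finally, without noise $|A_pz_t|\to|u_p|$, so the gain estimates converge whenever $u_p\neq0$. ∎

### 6.8 Proof of Theorem 3

**(a)** Add further vectors until $\sum_ja_ja_j^*=NI$. This can only help the estimator. The total count $K$ is now $\operatorname{Poisson}(N)$ for every $x$. Given $K$, the outcomes are independent, with probabilities $|\langle a_j,x\rangle|^2/N$.

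Let $x$ be uniform on the sphere. Then $\mathbb E(xx^*)^{\otimes K}=\mathsf S_K/D_K$, where $\mathsf S_K$ projects onto symmetric tensors and $D_K=\binom{n+K-1}K$. Since $\mathsf S_{K+1}\preceq\mathsf S_K\otimes I$, every unit $y$ satisfies
$$\mathbb E\,|\langle y,x\rangle|^2\prod_{l=1}^K|\langle a_{j_l},x\rangle|^2\le\frac{D_K}{D_{K+1}}\,\mathbb E\prod_{l=1}^K|\langle a_{j_l},x\rangle|^2 .$$
Here $D_K/D_{K+1}=(K+1)/(K+n)$. The posterior mean of $1-|\langle\hat x,x\rangle|^2$ is thus at least $(n-1)/(K+n)$. Conclude by Jensen's inequality and $\operatorname{dist}^2(\hat x,x)\ge1-|\langle\hat x,x\rangle|^2$.

**(b)** We bound the trace of the Fisher information, as in [GM]. For almost every $x$, all coordinates of all $u_p=A_px$ are nonzero. Near such an $x$, use the smooth parametrization $(x+h)/\|x+h\|$ with $h\perp x$, and $g'_p=g_pe^{\omega_p}$. At $t=1$, the Fisher quadratic form is
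$$\sum_{p,s}g_p|u_{p,s}|^2\Big(2\operatorname{Re}\frac{(A_ph)_s}{u_{p,s}}+\omega_p\Big)^2 .$$
Minimizing over $\omega$ gives the efficient information $\mathcal J_x(h)=4\sum_pg_p|L_{u_p}A_ph|^2$. Its real trace is
$$\operatorname{tr}\mathcal J_x=4\sum_pg_p\Big(\|A_p\|_F^2-\frac{\|A_p^*A_px\|^2}{|A_px|^2}\Big).$$

Let $\lambda_1,\dots,\lambda_{G'}$ be the $G'=\min(G,n)$ largest eigenvalues of $A_p^*A_p$, and let $\xi_j$ be the corresponding coordinates of $x$. By Cauchy–Schwarz,
$$\frac{\|A_p^*A_px\|^2}{|A_px|^2}=\frac{\sum_j\lambda_j^2|\xi_j|^2}{\sum_j\lambda_j|\xi_j|^2}\ge\frac{\sum_{j\le G'}\lambda_j|\xi_j|^2}{\sum_{j\le G'}|\xi_j|^2}.$$
For uniform $x$, the right side has mean $\|A_p\|_F^2/G'\ge\|A_p\|_F^2/G$. Hence some admissible $x$ has $\operatorname{tr}\mathcal J_x\le4n\bar N/\gamma$.

The experiment at exposure $t$ is equivalent to $t$ independent copies of the experiment at exposure one. We apply the local asymptotic minimax theorem [vdV, Theorem 8.11]. It bounds the limiting local worst-case risk of $\sqrt t(\hat h-h)$, under any bowl-shaped loss, from below by the risk of $\mathcal N(0,\mathcal J_x^{-1})$.

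In our chart, $\operatorname{dist}$ agrees with the Euclidean distance to first order. Using truncated quadratic losses and then removing the truncation gives
$$\liminf_t\ \sup\ t\,\mathbb E\operatorname{dist}^2\ge\operatorname{tr}\mathcal J_x^{-1}\ge\frac{(2n-2)^2}{\operatorname{tr}\mathcal J_x}\ge\frac{\gamma(n-1)^2}{n\bar N}.$$
If $\mathcal J_x$ is singular, first add to each copy an independent Gaussian observation of $h$, and then let its variance tend to infinity.

**(c)** Two signals with the same ratios $|(A_px)_s|^2/|A_px|^2$ give identical intensities under suitable gains. These ratios define a continuous map from an open subset of complex projective space, of real dimension $2n-2$, to $\mathbb R^{(G-1)m}$. If this map is injective, invariance of domain gives $(G-1)rM\ge2n-2\ge n$.

For the second claim, partition the unit sphere of $\mathbb R^G$ into at most $(5/\tau)^G$ sets of diameter at most $\tau$. Add one class for the zero vector. For each position $j$, record the class of the direction of $(|w_i^s[j]|)_s$ in every frame $i$. There are at most $(6/\tau)^{Gr}<n$ records, so two positions have the same record. Take the corresponding coordinate vectors as signals, and choose gains that make their total intensities equal at every pixel. ∎

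### 6.9 Proof of Theorem 4

Now $\Xi$ has independent uniform phases as entries, and it is still the law of each $A_p$. The laws $\mathcal G_X$ and $\mathcal P_Y$ have uniformly bounded fourth moments, so Lemma 1 applies. Two ingredients must be replaced.

**Concentration.** A uniform phase is a Lipschitz function of a standard complex Gaussian variable. In Section 6.2, make the corrections on these underlying Gaussian variables. The proof of (7) is unchanged, because its averaging step uses only second moments.

Let $f$ be smooth and compactly supported. Merge the levels $0,\dots,\ell_0$ into one first level, and keep the same potentials $U_\ell$ for $\ell\ge\ell_0$. By (5), every row $\tilde X_j$ in a later level has norm at most $3\cdot2^{-\ell_0/2}$.

A uniform phase and a $\mathcal{CN}(0,1)$ variable have the same first and second moments. Replace the entries one at a time and use Taylor's formula, as in Lindeberg's method. For any values of the earlier masks and any $\ell>\ell_0$, the average of $U_\ell$ over level $\ell$ is then at most
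$$U_{\ell-1}+C_f\sum_{j\in S_\ell}\|\tilde X_j\|^3 .$$
In the same way, $\mathbb EU_{\ell_0}\le\mathbb Ef(\Xi\tilde X)+C_f(2^{-\ell_0/2}+\theta)$. Define each $O_\ell$ using the actual average of $U_\ell$. Step 4 then gives, for all $X$,
$$\int f\,d\nu_X\le\mathbb Ef(\Xi X)+C_f\Big(2^{-\ell_0/2}+\theta+\sqrt{2^{\ell_0}\rho D/r}\Big).$$
Choosing $\ell_0$ large and $\theta$ small proves Proposition 2 for these masks.

**Expectations.** In Proposition 1(2), the right side acquires the term $-\sum_j|x_0[j]|^2|y[j]|^2$. This term is nonpositive, so the proof of Proposition 4 is unchanged. So is the proof of Proposition 3.

In the remaining limiting arguments, also let $a=\|x_0\|_\infty\to0$. For unit $h,y$, let $J$ be the set of positions where $|h[j]|$ or $|y[j]|$ exceeds $\sqrt a$. Then $|J|\le2/a$, and so $\|(x_0)_J\|^2\le2a\to0$.

By Lindeberg's central limit theorem, the contribution of $J^c$ to $(\Xi x_0,\Xi h,\Xi y)$ is asymptotically Gaussian. Every subsequential limit therefore has the form
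$$(u,\ e'+e'',\ v'+v''),$$
where $(u,e',v')$ is Gaussian and $u$ is standard. The pair $(e'',v'')$ is independent of this triple, and has the same first and second moments as it would for Gaussian masks.

Every integrand in Proposition 1 is a polynomial of degree at most two in $(\Xi h,\Xi y)$ and their conjugates, with coefficients almost everywhere continuous in $u$. Hence Proposition 1 holds up to $o(1)$. The exceptional sets in our uses of Lemma 1(b) are still null, since $u$ is Gaussian in the limit. Sections 6.5 to 6.7 therefore apply once $\|x_0\|_\infty$ is below a constant depending only on $\delta$ and $G$. ∎
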